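\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[lined,noend,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\probe}{\mathrm{probe}}

\title{Black-Box Diversification for Monotone Submodular Maximization Problems with a Down-Closed Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to make $r$ solutions diverse is to let no element occur in more than $l$ of them. We study what this limit costs in monotone submodular maximization under an arbitrary down-closed constraint. Given any $\rho$-approximation algorithm, we call it $r$ times and obtain $r$ solutions that respect the limit and have mean value at least $\frac1r\E\min\{\mathrm{Bin}(r,\rho),l\}$ times the optimum. For every $\rho$, $r$ and $l$, no general reduction with subexponentially many independence queries guarantees more. The ratio approaches $\min\{l/r,\rho\}$ as $l$ grows. Thus every $\rho$-approximation algorithm can be made to use each element at most a $\rho$ fraction of the time, at an arbitrarily small loss in mean value. For the worst of the $r$ solutions we obtain the ratio $1/(r/l+1/\rho-1)-\epsilon$, less the value of one element, and show that it is optimal when $\rho\le1/2$. Under a fixed number $k\ge2$ of matroid constraints, local search raises every solution to $\min\{l/r,1/k\}-\epsilon$, provided that single elements have small value and $r$ is at least logarithmic in the size of the ground set.
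\end{abstract}

\section{Introduction}
An optimization model rarely records everything its user cares about, so it is often better to offer several good solutions that have little in common. The user can then apply the missing criteria, and has alternatives if some elements become unavailable. When the underlying problem is hard, quality is lost twice: once to approximation and once to diversity. It is natural to ask whether the two losses must accumulate.

Diverse solutions have been studied through parameterized algorithms \cite{Baste} and through approximation frameworks. These frameworks need more than an algorithm for the original problem. They call for enumeration of the best solutions \cite{Hanaka}, or for optimization under an additional budget \cite{Gao,Galvez}. G\'alvez et al.\ \cite{Galvez} explain why an ordinary approximation algorithm is hard to use: it may ignore the part of the solution space in which the diverse solutions lie.

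For monotone submodular objectives, Neumann, Bossek and Neumann \cite{NBN} proposed greedy sampling methods, and Do, Guo, Neumann and Neumann \cite{DGNN} proved trade-offs between value and diversity. The second algorithm of \cite{DGNN} builds $r$ solutions under a \emph{representation limit}: apart from one shared element, each element occurs in at most $l$ solutions. Under $k$ matroid constraints, every solution is within a factor $(r-1)/l+k+1$ of the optimum, and this analysis is nearly tight. The cost of the limit is thus added to the factor $k+1$ of the greedy algorithm \cite{FNW}.

Two algorithms designed for other purposes suggest that one can do better on average. Over a matroid, measured continuous greedy \cite{FNS} attains the ratio $1-1/e$ with a fractional point whose coordinates are at most about $1-1/e$. Over a $k$-extendible system, greedy keeps its ratio $1/(k+1)$ in expectation when run on a random $1/(k+1)$ fraction of the ground set \cite{FHK17,FHK20}. In both cases the frequency of an element is bounded by the approximation ratio, and in both cases the proof relies on the particular algorithm and constraint. We show that the phenomenon is general.

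\paragraph{Our Contributions} We consider any down-closed constraint that has a $\rho$-approximation algorithm for monotone submodular maximization, and use that algorithm as a black box. As in the bound quoted from \cite{DGNN}, values are compared with the optimum $\OPT$ of the single-solution problem. This differs from max-min allocation \cite{Boehmer}, where the benchmark is the best family of disjoint sets. No element is exempt from our limits.
\begin{itemize}
\item We determine the best possible guarantee on the \emph{mean} value, for all $\rho$, $r$ and $l$. It is
\[
\beta=\frac1r\,\E\min\{\mathrm{Bin}(r,\rho),\,l\}.
\]
One call per solution attains it (Theorem~\ref{thm:mean}). No reduction with subexponentially many independence queries exceeds it on all constraints (Theorem~\ref{thm:meanlb}). Since $\beta\ge(1-\frac1{2\sqrt l})\min\{l/r,\rho\}$, for large $l$ one pays only the larger of the two losses.
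\item For the \emph{worst} solution we obtain the ratio
\[
\gamma=\frac1{r/l+1/\rho-1},
\]
up to an arbitrary $\epsilon>0$ and an additive loss of one element's value (Theorem~\ref{thm:worst}). For $\rho\le1/2$ this is optimal in the same sense (Theorem~\ref{thm:worstlb}). In that range, the additive form of the bound in \cite{DGNN} is therefore unavoidable for a general method that protects every solution, although it can be avoided for the mean.
\item For the intersection of a fixed number $k\ge2$ of matroids, we pass this barrier by local search. If $r\ge C\ln|V|$, where $V$ is the ground set and $C=C(k,\epsilon)$, every solution gets the ratio $\min\{l/r,1/k\}-\epsilon$, less $C$ times the largest value of an element (Theorem~\ref{thm:local}).
\end{itemize}
Our first algorithm uses binomial weights in the manner of boosting by majority and drifting games \cite{Freund,Schapire}. For a linear objective its analysis reduces to such an argument, and its limiting form is closely related to the decomposition theorem of Carr and Vempala \cite{CV}. A submodular objective has no fixed element weights to adjust. The step that overcomes this is an inequality for the level sets of the element counts (Lemma~\ref{lem:levels}).

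\section{Preliminaries}
This section fixes the model and proves the lemmas used later.

\subsection{Problem and Definitions}
Let $V$ be a finite ground set. For $w\in\mathbb R^V$ and $x\subseteq V$ we write $w(x)=\sum_{v\in x}w_v$.

\begin{definition}
A function $f:2^V\to\mathbb R$ is submodular if $f(x)+f(y)\ge f(x\cup y)+f(x\cap y)$ for all $x,y$, and monotone if $x\subseteq y$ implies $f(x)\le f(y)$. We write $f(x\mid y)=f(x\cup y)-f(y)$.
\end{definition}

\begin{definition}
A non-empty family $S\subseteq2^V$ is down-closed if it contains all subsets of its members, which are called feasible. It is a $k$-system if, in addition, any two maximal feasible subsets of any $y\subseteq V$ differ in size by a factor of at most $k$.
\end{definition}

Throughout, $f$ is monotone submodular with $f(\emptyset)=0$ and is given by a value oracle. The family $S$ is down-closed, contains all singletons, and is given by an independence oracle. We let $x^*$ maximize $f$ over $S$, and put $\OPT=f(x^*)$ and $\mu=\max_{v\in V}f(\{v\})$.

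\begin{definition}
For $\rho\in(0,1]$, a $\rho$-approximation algorithm for $S$ takes a value oracle for any monotone submodular $g$ with $g(\emptyset)=0$, and returns a set $\A(g)\in S$ with $g(\A(g))\ge\rho\max_{x\in S}g(x)$. If $\A$ is randomized, this is required in expectation.
\end{definition}

Let $1\le l\le r$ be integers, and let $S^r$ be the collection of multisets of $r$ feasible sets. For $P\in S^r$, let $n_v(P)$ be the number of members of $P$ that contain $v$. We call $P$ \emph{$l$-limited} if $n_v(P)\le l$ for all $v$. We seek an $l$-limited $P$ whose mean or minimum value is large.

The diversity measure of \cite{DGNN} is the sum $ss(P)$ of the Hamming distances between pairs of members. If $P$ is $l$-limited, then
\begin{equation}\label{eq:ss}
ss(P)=\sum_{v\in V}n_v(P)\,[r-n_v(P)]\ge(r-l)\sum_{x\in P}|x|.
\end{equation}
For comparison, pairwise disjoint sets of the same sizes would give $(r-1)\sum_{x\in P}|x|$.

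\subsection{Some Useful Properties}
The first property goes back to Edmonds \cite{Edmonds}.

\begin{lemma}\label{lem:linear}
For each $x\subseteq V$ there is a vector $w\ge0$, supported on $x$, with $w(x)=f(x)$ and $w(y)\le f(y)$ for all $y\subseteq V$.
\end{lemma}
\begin{proof}
Order $x$, and let $w_v$ be the marginal value of $v$ given its predecessors. These values sum to $f(x)$. Discarding the predecessors outside $y$ can only increase them, so $w(y)\le f(y\cap x)\le f(y)$.
\end{proof}

The next lemma is the main tool. It says that the elements used at least $j$ times can be valuable only if the solutions have already collected a corresponding amount of value.

\begin{lemma}\label{lem:levels}
Let $x_1,x_2,\ldots$ be subsets of $V$. For $j,t\ge0$, let $Z_j^t$ be the set of elements that lie in at least $j$ of $x_1,\ldots,x_t$, and let
\[
a_j^t=\sum_{i=1}^tf\bigl(x_i\mid Z_j^{i-1}\bigr).
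\]
Then $a_0^t=0$, and $f(Z_j^t)\le a_j^t-a_{j-1}^t$ for every $j\ge1$.
\end{lemma}
\begin{proof}
The first claim holds because $Z_0^i=V$ for all $i$. Let $j\ge1$. Since $Z_j^{i-1}\subseteq Z_{j-1}^{i-1}$, the sets $x_i\cup Z_j^{i-1}$ and $Z_{j-1}^{i-1}$ have union $x_i\cup Z_{j-1}^{i-1}$ and intersection
\[
Z_j^{i-1}\cup\bigl(x_i\cap Z_{j-1}^{i-1}\bigr)=Z_j^i.
\]
Submodularity gives $f(x_i\cup Z_j^{i-1})+f(Z_{j-1}^{i-1})\ge f(x_i\cup Z_{j-1}^{i-1})+f(Z_j^i)$, that is,
\[
f\bigl(x_i\mid Z_j^{i-1}\bigr)-f\bigl(x_i\mid Z_{j-1}^{i-1}\bigr)\ge f(Z_j^i)-f(Z_j^{i-1}).
\]
Sum over $i=1,\ldots,t$ and use $Z_j^0=\emptyset$.
\end{proof}

We write $B_m$ for a binomial variable with $m$ trials and success probability $\rho$, so that $\beta=\frac1r\E\min\{B_r,l\}$.

\begin{lemma}\label{lem:beta}
We have $\bigl(1-\frac1{2\sqrt l}\bigr)\min\{l/r,\rho\}\le\beta\le\min\{l/r,\rho\}$.
\end{lemma}
\begin{proof}
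The upper bound is Jensen's inequality. As a function of $\rho$, the quantity $\beta$ vanishes at $0$ and has derivative $\Pr[B_{r-1}<l]$, so it is non-decreasing and concave. It therefore suffices to prove the lower bound at $\rho=l/r$. There $\E B_r=l$, and
\[
l-\E\min\{B_r,l\}=\tfrac12\E|B_r-l|\le\tfrac12\sqrt{\mathrm{Var}\,B_r}\le\tfrac12\sqrt l.\qedhere
\]
\end{proof}

Our lower bounds use the standard device of hiding a feasible set from the oracle. A \emph{reduction} is a possibly randomized algorithm that has access to $f$, to the independence oracle and to $\A$, and outputs $r$ sets. Only its independence queries are counted.

\begin{lemma}\label{lem:hide}
Let $\eta\in(0,1/2)$ and $n=|V|\ge1/\eta^2$. Let $R_1,\ldots,R_N\subseteq V$, and suppose that some probability distribution on these sets covers each element with probability at least $\rho$. Put
\[
S_0=\{x\subseteq V:\ |x|\le\eta n,\text{ or }x\subseteq R_i\text{ for some }i\},
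\]
and let $\A(g)$ be the first $R_i$ that maximizes $g$. For every reduction with at most $Q$ independence queries there is a down-closed $S\supseteq S_0$ such that, with $f(x)=|x|$:
\begin{itemize}
\item $\A$ is a $\rho$-approximation algorithm for $S$, and $\OPT\ge(1-2\eta)n$;
\item the reduction outputs a member of $S\setminus S_0$ with probability at most $2(Q+r)e^{-\eta^2n}$.
\end{itemize}
\end{lemma}
\begin{proof}
Given $g$, apply Lemma~\ref{lem:linear} to $g$ and the set $V$. A random $R_i$ from the distribution satisfies $\E g(R_i)\ge\E w(R_i)\ge\rho g(V)$. So $\A$ is a $\rho$-approximation algorithm for every down-closed $S\supseteq S_0$.

Let $H$ contain each element independently with probability $1-\eta$, and let $S=S_0\cup2^H$. Fix the coins of the reduction, and simulate it for at most $Q$ queries with the independence oracle of $S_0$. The simulation queries or outputs at most $Q+r$ sets, none of which depends on $H$. Any of them outside $S_0$ has more than $\eta n$ elements, so it lies in $H$ with probability at most $e^{-\eta^2n}$. If this happens for none of them, the run on $S$ coincides with the simulation and outputs no member of $S\setminus S_0$.

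By Hoeffding's inequality, $|H|\ge(1-2\eta)n$ with probability at least $1-e^{-2\eta^2n}\ge1/2$. Conditioning on this event at most doubles the failure probability. Averaging then gives a fixed $H$ as required.
\end{proof}

\section{Black-Box Algorithms for Diverse Solutions}
We give one reduction for the mean value and one for the minimum value, each followed by a lower bound. In the lower bounds, $\rho$, $r$ and $l$ are fixed. We say that a goal is \emph{out of reach} if, for every reduction with $2^{o(|V|)}$ independence queries, there are arbitrarily large instances on which it meets the goal with probability $o(1)$. In all our instances $f(x)=|x|$, the algorithm $\A$ is deterministic and runs in polynomial time, and $\mu/\OPT\to0$.

\subsection{Diversifying With Binomial Weights}
Algorithm~\ref{alg:mean} builds the solutions one at a time. It starts to discourage an element before that element reaches the limit. To do so it imagines that every element will be wanted with probability $\rho$ in each later round. If there are $B_{r-t}$ such requests after round $t$, then the elements already used at least $l-B_{r-t}$ times will reach the limit anyway. The black box is asked to maximize the expected marginal value over this random set.

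\begin{algorithm}[ht]
\KwIn{$f$, $\A$, $\rho$, $r$, $l$}
\KwOut{an $l$-limited $P\in S^r$}
$P\gets\emptyset$\;
\For{$t=1,\ldots,r$}{
$Z_j\gets\{v\in V:n_v(P)\ge j\}$ for $j=1,\ldots,l$\;
$g_t(\cdot)\gets\sum_{j=1}^l\Pr[B_{r-t}=l-j]\,f(\cdot\mid Z_j)$\;
$x_t\gets\A(g_t)\setminus Z_l$, and add $x_t$ to $P$\;
}
\caption{Diversification with binomial weights}\label{alg:mean}
\end{algorithm}

Each $g_t$ is monotone submodular with $g_t(\emptyset)=0$. The algorithm calls $\A$ exactly $r$ times and answers each value query of $\A$ with $O(l)$ queries to $f$. It never modifies the constraint.

\begin{theorem}\label{thm:mean}
Let $\A$ be a $\rho$-approximation algorithm for a down-closed family $S$. For all $1\le l\le r$, Algorithm~\ref{alg:mean} returns an $l$-limited $P\in S^r$ with
\[
\sum_{x\in P}f(x)\ge\E\min\{B_r,l\}\cdot\OPT.
\]
If $\A$ is randomized, $P$ is always $l$-limited and the inequality holds in expectation.
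\end{theorem}
\begin{proof}
Each $x_t$ is feasible because $S$ is down-closed, and removing $Z_l$ enforces the limit. Use the notation of Lemma~\ref{lem:levels} for $x_1,\ldots,x_r$. For $0\le t\le r$ and $j\ge0$, define
\[
d_j^t=j\cdot\OPT-a_j^t,\qquad \pi_j^t=\Pr[B_{r-t}=l-j],\qquad \Phi_t=\sum_{j=1}^l\pi_j^td_j^t.
\]
Then $d_0^t=0$ and $\pi_{l+1}^t=0$. Conditioning on one trial gives $\pi_j^{t-1}=(1-\rho)\pi_j^t+\rho\pi_{j+1}^t$.

We show that $\Phi_t\le\Phi_{t-1}$. For $1\le j\le l$, monotonicity and Lemma~\ref{lem:levels} give
\[
f\bigl(x^*\mid Z_j^{t-1}\bigr)\ge\OPT-f(Z_j^{t-1})\ge d_j^{t-1}-d_{j-1}^{t-1}.
\]
Since $Z_l^{t-1}\subseteq Z_j^{t-1}$ for all $j\le l$, removing $Z_l^{t-1}$ from a set does not change its value under $g_t$. Hence
\begin{equation}\label{eq:step}
g_t(x_t)\ge\rho\,g_t(x^*)\ge\rho\sum_{j=1}^l\pi_j^t\bigl(d_j^{t-1}-d_{j-1}^{t-1}\bigr).
\end{equation}
By definition $d_j^t=d_j^{t-1}-f(x_t\mid Z_j^{t-1})$, and therefore
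\begin{align*}
\Phi_t&=\sum_{j=1}^l\pi_j^td_j^{t-1}-g_t(x_t)\\
&\le\sum_{j=1}^l\pi_j^t\bigl[(1-\rho)d_j^{t-1}+\rho\,d_{j-1}^{t-1}\bigr]&&\text{(by \eqref{eq:step})}\\
&=\sum_{j=1}^l\bigl[(1-\rho)\pi_j^t+\rho\,\pi_{j+1}^t\bigr]d_j^{t-1}=\Phi_{t-1}.&&\text{($d_0^{t-1}=\pi_{l+1}^t=0$)}
\end{align*}
At the two ends, $\Phi_0=\OPT\cdot\E\max\{l-B_r,0\}$ and $\Phi_r=l\cdot\OPT-a_l^r$. Thus $a_l^r\ge\E\min\{B_r,l\}\cdot\OPT$. Finally, $f(x_t)\ge f(x_t\mid Z_l^{t-1})$ by submodularity, so $\sum_tf(x_t)\ge a_l^r$.

If $\A$ is randomized, \eqref{eq:step} holds in expectation given $x_1,\ldots,x_{t-1}$. The same computation gives $\E\Phi_t\le\E\Phi_{t-1}$.
\end{proof}

For $l=1$ the bound is $(1-(1-\rho)^r)\OPT$, the familiar estimate for repeatedly solving a residual problem. For large $l$ it yields the following.

\begin{corollary}\label{cor:lottery}
Let $p\in(0,1]$ and $\epsilon\in(0,1/2]$. With $O(1/(p\epsilon^2))$ calls to $\A$, one can sample $x\in S$ such that $\Pr[v\in x]\le p$ for all $v\in V$ and
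\[
\E f(x)\ge(1-\epsilon)\min\{p,\rho\}\,\OPT.
\]
\end{corollary}
\begin{proof}
Take $l=\lceil1/\epsilon^2\rceil$ and $r=\lceil l/p\rceil$, and return a uniformly random member of $P$. Then $(1-\epsilon^2)p\le l/r\le p$. Apply Theorem~\ref{thm:mean} and Lemma~\ref{lem:beta}, and note that $(1-\epsilon/2)(1-\epsilon^2)\ge1-\epsilon$.
\end{proof}

Up to $\epsilon$, this corollary is optimal for each class of down-closed constraints separately. The ratio cannot exceed $p$, as $f(x)=|x\cap y|$ shows for any non-empty $y\in S$. Nor can it exceed the best randomized polynomial-time ratio $\rho^*$ of the class, because a sampler is itself an approximation algorithm. The optimal trade-off is therefore $\min\{p,\rho^*\}$, whether or not the value of $\rho^*$ is known.

For finite $r$ and $l$, the binomial expression is also exact.

\begin{theorem}\label{thm:meanlb}
For all $\rho\in(0,1]$, $1\le l\le r$ and $\epsilon>0$, finding an $l$-limited $P\in S^r$ with mean value at least $(\beta+\epsilon)\OPT$ is out of reach.
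\end{theorem}
\begin{proof}
Fix a small $\eta>0$. Let $I$ be a uniformly random subset of $\{1,\ldots,N\}$ of size $\lceil\rho N\rceil$. Choose the constant $N\ge r$ so large that, for any $r$ distinct indices $i$, the indicators of $i\in I$ are within total variation distance $\eta$ of independent Bernoulli$(\rho)$ variables $\xi_1,\ldots,\xi_r$.

Label the $n$ elements of $V$ by the possible values of $I$, using each label equally often. Let $R_i$ consist of the elements whose label contains $i$. A uniformly random $R_i$ covers each element with probability at least $\rho$. By Lemma~\ref{lem:hide}, it suffices to bound the value of an $l$-limited $P=\{x_1,\ldots,x_r\}$ whose members all lie in $S_0$.

Choose $i_t$ with $x_t\subseteq R_{i_t}$ if there is such an index. Otherwise $|x_t|\le\eta n$, and we choose $i_t$ arbitrarily. Let $b_1,\ldots,b_r$ be the multiplicities of the distinct indices among $i_1,\ldots,i_r$, padded with zeros, so that $\sum_jb_j=r$. Counting by elements,
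\[
\frac1n\sum_{t=1}^r|x_t|\le\eta r+\E\min\Bigl\{l,\sum_{t=1}^r\mathbf 1[i_t\in I]\Bigr\}\le2\eta r+\E\min\Bigl\{l,\sum_{j=1}^rb_j\xi_j\Bigr\}.
\]
The last expectation is a concave symmetric function of $(b_1,\ldots,b_r)$. Averaging over permutations shows that it is at most its value at $(1,\ldots,1)$, which is $r\beta$. The mean value of $P$ is thus at most $(\beta+2\eta)n$, while $\OPT\ge(1-2\eta)n$. The claim follows for $\eta$ small enough.
\end{proof}

\subsection{Diversifying With Moving Windows}
The problem posed in \cite{DGNN} requires every solution to be good. Algorithm~\ref{alg:worst} addresses this requirement for a given target value $\theta>0$. To find a solution that avoids a set $Z$, it computes
\[
\probe(Z)=\A(f_Z)\setminus Z,\qquad\text{where }f_Z(x)=f(x\setminus Z).
\]
Its first phase cuts out disjoint solutions that only just reach the target, as is common in fair division. When $l$ divides $r$, copying each of them $l$ times completes the task. In general the last of these solutions is copied $s<l$ times, and the second phase adds $l$ further solutions. Each avoids a window of the copied solution, and the windows cover it $s$ times. A window grows for as long as the black box keeps reaching the target.

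\begin{algorithm}[ht]
\KwIn{$f$, $\A$, $\theta>0$, $l$, and $r=ql+s$ with $q\ge1$ and $0\le s<l$}
\KwOut{an $l$-limited $P\in S^r$ with all values at least $\theta$, or failure}
\For{$i=1,\ldots,q$}{
$y\gets\probe(y_1\cup\dots\cup y_{i-1})$, and fail if $f(y)<\theta$\;
$y_i\gets$ an inclusion-minimal subset of $y$ with value at least $\theta$\;
}
$P\gets l$ copies of each of $y_1,\ldots,y_{q-1}$, and $s$ copies of $y_q$\;
$Z\gets y_1\cup\dots\cup y_{q-1}$\;
$L\gets$ a list of the elements of $y_q$, repeated $s$ times in the same order\;
\For{$t=1,\ldots,l$}{
$W\gets\emptyset$, $x\gets y_q$\;
\While{$L$ is not empty and $|W|<|y_q|$}{
$v\gets$ the first entry of $L$, and $y\gets\probe(Z\cup W\cup\{v\})$\;
\lIf{$f(y)<\theta$}{leave the while loop}
$x\gets y$, $W\gets W\cup\{v\}$, and delete the first entry of $L$\;
}
Add $x$ to $P$\;
}
Return $P$ if $L$ is empty, and fail otherwise\;
\caption{Diversification with moving windows}\label{alg:worst}
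\end{algorithm}

One run makes $O(r+l|V|)$ calls to $\A$. Recall that $\gamma=1/(r/l+1/\rho-1)$.

\begin{lemma}\label{lem:windows}
Let $\A$ be deterministic. Any multiset returned by Algorithm~\ref{alg:worst} belongs to $S^r$, is $l$-limited, and has minimum value at least $\theta$. The algorithm does not fail if $0<\theta\le\theta^*:=\gamma\,(\OPT-\mu r/l)$.
\end{lemma}
\begin{proof}
A returned multiset has $(q-1)l+s+l=r$ members, each feasible and of value at least $\theta$. The sets $y_i$ are disjoint and the second phase avoids $Z$, so elements of $Z$ occur exactly $l$ times. Elements outside $Z\cup y_q$ occur only in the $l$ solutions of the second phase. A window consists of at most $|y_q|$ consecutive entries of $L$, which are distinct. Since $L$ is exhausted, each element of $y_q$ lies in $s$ different windows. It therefore occurs at most $s+(l-s)=l$ times.

Now let $\theta\le\theta^*$, and let $w$ be the vector of Lemma~\ref{lem:linear} for $x^*$. Then $w_v\le\mu$ for all $v$, and $f(x^*\setminus Y)\ge\OPT-w(Y)$ for every $Y\subseteq V$. So $\probe(Y)$ reaches the target whenever $w(Y)\le\Lambda:=\OPT-\theta/\rho$. The inequality $\theta\le\theta^*$ is equivalent to
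\[
\Lambda\ge(r/l-1)(\theta+\mu)+\mu.
\]
By minimality, $w(y_i)\le f(y_i)<\theta+\mu$. Every set excluded in the first phase thus has weight at most $(q-1)(\theta+\mu)\le\Lambda$, and this phase does not fail.

Suppose that $L$ is not empty at the end. Then in each of the $l$ rounds, either $W=y_q$ or a probe missed the target. In the second case $w(Z\cup W\cup\{v\})>\Lambda$, so
\[
w(W)>\Lambda-(q-1)(\theta+\mu)-\mu\ge\frac sl(\theta+\mu)\ge\frac sl\,w(y_q).
\]
In the first case $w(W)=w(y_q)\ge\frac slw(y_q)$. The first case cannot occur in all $l$ rounds, because $L$ has only $s|y_q|$ entries. The total weight of the windows therefore exceeds $s\,w(y_q)$. This is the weight of the entire list, a contradiction.
\end{proof}

\begin{theorem}\label{thm:worst}
Let $\A$ be a deterministic $\rho$-approximation algorithm for a down-closed family $S$, let $1\le l\le r$, and let $\epsilon\in(0,1/2]$. With $O\bigl((r+l|V|)\log\frac1{\epsilon\rho}\bigr)$ calls to $\A$, one can find an $l$-limited $P\in S^r$ with
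\[
\min_{x\in P}f(x)\ge(\gamma-\epsilon)\OPT-\mu.
\]
\end{theorem}
\begin{proof}
The number $U=f(\A(f))/\rho$ lies between $\OPT$ and $\OPT/\rho$. Bisect $[0,U]$, running Algorithm~\ref{alg:worst} with the midpoint as its target. Raise the lower end after a success, and lower the upper end after a failure. The lower end is always attained by some $l$-limited multiset, initially $r$ empty sets. By Lemma~\ref{lem:windows}, the upper end never falls below $\theta^*$. After $\lceil\log_2\frac1{\epsilon\rho}\rceil$ steps the lower end is at least $\theta^*-\epsilon\,\OPT$. Finally, $\theta^*\ge\gamma\,\OPT-\mu$ because $\gamma r/l\le1$.
\end{proof}

Some additive loss is necessary: if only one element has any value and $l<r$, some solution has value zero. A randomized $\A$ reaches the ratio $(1-\epsilon)\rho$ with probability at least $\epsilon\rho$. By repeating each call, we can therefore apply the theorem with high probability, with $(1-\epsilon)\rho$ in place of $\rho$.

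The matching lower bound holds even if the limit is replaced by its consequence \eqref{eq:ss} for the distance sum.

\begin{theorem}\label{thm:worstlb}
For all $\rho\in(0,1/2]$, $1\le l\le r$ and $\epsilon>0$, finding $P\in S^r$ with
\[
\min_{x\in P}f(x)\ge(\gamma+\epsilon)\OPT\quad\text{and}\quad ss(P)\ge(r-l)\sum_{x\in P}|x|
\]
is out of reach. In particular, so is finding an $l$-limited $P$ with this minimum value.
\end{theorem}
\begin{proof}
Let $m$ be a large multiple of $l$. Let $V$ be the disjoint union of $X$ and $Y$, where $|X|=mr/l$ and $|Y|=\lfloor m(1/\rho-1)\rfloor$. Then $|Y|\ge m$ because $\rho\le1/2$, and $n=|V|$ satisfies $\gamma n\le m\le\gamma(n+1)$.

Arrange $Y$ in a cycle. The sets $R_i$ are $X$ and the $|Y|$ cyclic intervals of length $m$. Give probability $\rho$ to $X$, and divide the rest equally among the intervals. An element of $Y$ is then covered with probability $(1-\rho)m/|Y|\ge\rho$. So Lemma~\ref{lem:hide} applies, and it suffices to consider multisets whose members lie in $S_0$.

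Take $\eta\le\gamma$ small enough that $(\gamma+\epsilon)(1-2\eta)>\gamma$. For large $m$, a set of value at least $(\gamma+\epsilon)\OPT$ has more than $m$ elements. Every such member of $S_0$ is contained in $X$. If all members of $P$ are of this kind, then $T=\sum_{x\in P}|x|>rm=l|X|$. By the Cauchy--Schwarz inequality,
\[
ss(P)=rT-\sum_{v\in X}n_v(P)^2\le rT-\frac{T^2}{|X|}<(r-l)T.\qedhere
\]
\end{proof}

The mean and the minimum thus behave differently. When $l/r=\rho\le1/2$ and $l$ is large, the mean keeps almost the full ratio $\rho$, while the best ratio for the minimum is $\rho/(2-\rho)$.

\section{Consequences for Specific Constraints}
Table~\ref{tab:bounds} lists what the two reductions give with some known algorithms. Any improvement to these algorithms carries over directly. The entry for the mean over one matroid is implicit in \cite{FNS}. The entry for the mean over $k$-systems was known for the subclass of $k$-extendible systems \cite{FHK17,FHK20}.

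\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
Constraint&$1/\rho$&Minimum in \cite{DGNN}&Mean (Thm.~\ref{thm:mean})&Minimum (Thm.~\ref{thm:worst})\\
\midrule
one matroid&$1.582$ \cite{CCPV}&$1/p+2$&$\max\{1/p,1.582\}$&$1/p+0.582$\\
$k\ge2$ matroids, $k$ fixed&$k$ \cite{LSV}&$1/p+k+1$&$\max\{1/p,k\}$&$1/p+k-1$\\
matroid $k$-parity&$\sigma$ \cite{FW}&--&$\max\{1/p,\sigma\}$&$1/p+\sigma-1$\\
$k$-system&$k+1$ \cite{FNW,CCPV}&--&$\max\{1/p,k+1\}$&$1/p+k$\\
\bottomrule
\end{tabular}
\caption{Reciprocals of the guaranteed ratios as $l\to\infty$ with $l/r=p$, where $\sigma=0.819k+O(\sqrt k)$. Terms in $\epsilon$ and $\mu$ are omitted. The bounds of \cite{DGNN} have no term in $\mu$, but exempt one element from the limit.}\label{tab:bounds}
\end{table}

The gain is already large for moderate $r$. Take two matroids, $r=20$ and $l=10$. The ratio $1/((r-1)/l+3)$ of \cite{DGNN} is about $0.20$. With $\rho$ close to $1/2$, we have $\beta>0.45$ and $\gamma>0.33$.

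Inequality \eqref{eq:ss} measures diversity against the sizes of the output sets. Over a $k$-system we can also compare it with the largest possible distance sum. For this we fill up the solutions with little-used elements, much as the first algorithm of \cite{DGNN} does.

\begin{lemma}\label{lem:fill}
Let $S$ be a $k$-system, $r\ge2$ and $\lfloor r/2\rfloor\le l<r$. By adding elements to its members, any $l$-limited $P\in S^r$ can be turned in polynomial time into an $l$-limited $P'\in S^r$ with
\[
ss(P')\ge\frac{r-l}{(k+1)(r-1)}\max_{P''\in S^r}ss(P'').
\]
\end{lemma}
\begin{proof}
Let $h=\lfloor r/2\rfloor$. While some solution can feasibly take an element that occurs fewer than $h$ times, add that element. The result $P'$ is $l$-limited. Let $Z=\{v:n_v(P')\ge h\}$, let $K$ be the largest size of a feasible subset of $V\setminus Z$, and let $T=\sum_{x\in P'}|x|$. Then $T\ge h|Z|$. Each $x\in P'$ is a maximal feasible subset of $x\cup(V\setminus Z)$, so $|x|\ge K/k$ and $T\ge rK/k$. For any $P''\in S^r$, splitting the sum in \eqref{eq:ss} between $Z$ and $V\setminus Z$ gives
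\[
ss(P'')\le h(r-h)|Z|+(r-1)rK\le(k+1)(r-1)T.
\]
On the other hand, $ss(P')\ge(r-l)T$ by \eqref{eq:ss}.
\end{proof}

Adding elements does not decrease $f$. For such $S$ and $l$, the guarantees of Theorems~\ref{thm:mean} and~\ref{thm:worst} can therefore each be combined with this bound on the distance sum.

\section{Conclusion}
Under any down-closed constraint, an approximation algorithm for monotone submodular maximization is enough to produce diverse approximate solutions. We found the exact guarantee that a general reduction can give on their mean value. For $\rho\le1/2$ we also found the guarantee on their minimum value, up to the value of one element. When the limit is large, the first of these pays only for the greater of the losses due to approximation and diversity, and the second pays for both. We have not determined the optimal guarantee on the minimum when $1/2<\rho<1$. It also remains to characterize the constraints under which the minimum can match the mean. The appendix takes a step in this direction.

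\appendix
\section{On Local Search Under Matroid Intersection}
For the intersection of $k$ matroids, a direct algorithm gives every solution essentially the ratio that the second row of Table~\ref{tab:bounds} gives for the mean. We use the following result of Lee, Sviridenko and Vondr\'ak.

\begin{lemma}[\cite{LSV}]\label{lem:lsv}
Let $k\ge2$, and let $1/\eta$ be a positive integer. There is a positive integer $s=s(k,\eta)$ with the following property. Let $S$ be the family of common independent sets of $k$ matroids, and let $h$ be submodular. If $x\in S$ satisfies $h(x')\le h(x)$ for all $x'\in S$ with $|x\Delta x'|\le s$, then for all $y\in S$,
\[
(k+\eta)\,h(x)\ge h(x\cup y)+(k-1+\eta)\,h(x\cap y).
\]
\end{lemma}
The result is proved there for non-negative $h$. It extends to all submodular $h$, since adding a constant to $h$ changes neither the hypothesis nor the conclusion.

\begin{theorem}\label{thm:local}
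For every $k\ge2$ and $\epsilon\in(0,1)$ there are a constant $C$ and a deterministic algorithm, polynomial in $|V|$ and $r$, with the following guarantee. If $S$ is the intersection of $k$ matroids, $1\le l\le r$ and $r\ge C\ln|V|$, it returns an $l$-limited $P\in S^r$ with
\[
\min_{x\in P}f(x)\ge\bigl(\min\{l/r,1/k\}-\epsilon\bigr)\OPT-C\mu.
\]
\end{theorem}
\begin{proof}
Let $\eta=1/\lceil5/\epsilon\rceil$ and $p=l/r-3\eta$. If $p\le0$ or $\OPT=0$, empty sets suffice. Otherwise the greedy algorithm \cite{FNW} supplies $U$ with $\OPT\le U\le(k+1)\OPT$. With $s$ from Lemma~\ref{lem:lsv}, put
\[
\delta=\frac{\eta^3}{(k+1)s},\qquad C=\frac1\delta,\qquad\tau=\frac{\eta U}{(k+1)|V|},\qquad\Psi(z)=\frac U{\eta^2}\max\{z-p,0\}^2.
\]

\emph{Finding one solution.} Let prices $c\ge0$ with $c(V)=1$ be given. Ignore the elements with $c_v>\delta$, of which there are fewer than $C$. Starting from $x=\emptyset$, move to a feasible set within Hamming distance $s$ as long as this raises $f(x)-\Psi(c(x))$ by more than $\tau$. There are at most $U/\tau$ moves. The final $x$ has $\Psi(c(x))\le f(x)\le U$, and hence
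\begin{equation}\label{eq:price}
c(x)\le p+\eta.
\end{equation}

To bound $f(x)$, let $\lambda=\Psi'(c(x))\ge0$ and $e_v=\tau+Us\delta c_v/\eta^2$. Put $E=e(V)=2\eta U/(k+1)\le2\eta\,\OPT$. The derivative $\Psi'$ is $2U/\eta^2$-Lipschitz, and every neighbor $x'\ne x$ has $c(x\Delta x')\le s\delta$. The stopping rule therefore gives
\[
f(x')-f(x)\le\tau+\lambda\,[c(x')-c(x)]+\frac U{\eta^2}\,c(x\Delta x')^2\le\lambda\,[c(x')-c(x)]+e(x\Delta x').
\]
So, on the elements not ignored, $x$ is an exact local optimum of the submodular function
\[
h(y)=f(y)-\lambda c(y)-e(x\Delta y).
\]
No single deletion from $x$ increases $h$. By submodularity, $h$ is then monotone on the subsets of $x$, and is at least $h(\emptyset)\ge-E$ on all of them.

Let $y$ be $x^*$ without the ignored elements, so that $f(y)\ge\OPT-C\mu$. We have $h(x\cup y)\ge f(y)-\lambda-E$ and $h(x\cap y)\ge-E$. Lemma~\ref{lem:lsv} gives
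\[
(k+\eta)\,[h(x)+E]+\lambda\ge f(y).
\]
Moreover $\lambda c(x)\ge\lambda p$, because $\lambda=0$ unless $c(x)>p$. As $h(x)+E$ and $\lambda$ are both non-negative,
\[
f(x)+E\ge[h(x)+E]+\lambda p\ge\min\Bigl\{\frac1{k+\eta},\,p\Bigr\}f(y).
\]
The last minimum is at least $\min\{1/k,l/r\}-3\eta$ and at most $1$. Hence $f(x)\ge(\min\{1/k,l/r\}-5\eta)\OPT-C\mu$, which is the required value.

\emph{Enforcing the limit.} We use multiplicative weights \cite{AHK}. Run the above procedure $r$ times, each time with $c_v$ proportional to $(1+\eta)^{n_v}$, where $n_v$ counts the earlier solutions that contain $v$. By \eqref{eq:price}, each round multiplies $\sum_v(1+\eta)^{n_v}$ by at most $1+\eta(p+\eta)$. We have $\ln(1+\eta)\ge\eta/(1+\eta)$, $\ln|V|\le\eta^2r$ and $p+2\eta\le1$. At the end, therefore,
\[
n_v\le\frac{\ln|V|+r\eta(p+\eta)}{\ln(1+\eta)}\le(1+\eta)(p+2\eta)\,r\le(p+3\eta)\,r=l.\qedhere
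\]
\end{proof}

For $l/r\le1/k$, the leading term $l/r$ cannot be improved by any algorithm, as the function $f(x)=|x\cap y|$ shows for a large feasible set $y$.

\end{document}
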